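# The Trade-off Between Nominal and Global Regret in Decentralized Online Convex Learning

Claude

*Autonomous unpublished manuscript*

**Abstract** Decentralized online learning has two standard regrets. The nominal regret evaluates each local cost at its owner's estimate, and the global regret evaluates all costs at a single agent's estimate. We determine how small the two can be together, for convex Lipschitz costs and bounded comparators. On every connected bidirectional network with $n$ agents and diameter $\sigma$, if the nominal regret after $T$ rounds must be at most $\alpha\geqslant2$ times its minimax value, then the best global regret has order $n\sqrt{\sigma T\log(2+\sqrt\sigma/\alpha)}$. Thus an optimal nominal regret costs a factor of order $\sqrt{\log(1+\sigma)}$ in global regret. For methods that are linear in the gradients, including online decentralized ADMM with predetermined parameters, the factor is at least of order $\sqrt\sigma$. More generally, we characterize up to absolute constants the bounds that can hold simultaneously for the nominal regret and for each of the $n$ agents. The upper bounds hold for all horizons and dimensions, and are attained by a deterministic algorithm that sends one vector and at most one scalar per arc and round on a spanning tree. The matching lower bounds allow randomization and unlimited messages. They require a polynomially long horizon and a dimension of order $T$.

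**Keywords** Multi-agent network · Online learning · Minimax regret · Adaptive penalty

**Mathematics Subject Classification** 68W27 · 90C25

## 1 Introduction

Suppose that $n$ agents in a connected network learn a common vector from separate data streams. In round $t$, agent $i$ commits to an estimate $x_t^i\in\mathbb R^p$ and then observes a convex, $L$-Lipschitz cost $f_t^i$. Let $x^*$ minimize $\sum_{t=1}^T\sum_{i=1}^nf_t^i$ over the ball of radius $D$ about the origin. Xu, Ling and Ribeiro [1] distinguish the nominal regret

$$\mathcal R_{\rm N}=\sum_{t=1}^T\sum_{i=1}^n\big(f_t^i(x_t^i)-f_t^i(x^*)\big)\tag{1.1}$$

from the global regret

$$\mathcal R_{\rm G}=\max_j\mathcal R_{\rm G}^j,\qquad \mathcal R_{\rm G}^j=\sum_{t=1}^T\sum_{i=1}^n\big(f_t^i(x_t^j)-f_t^i(x^*)\big).\tag{1.2}$$

The first measures what the agents pay while they learn. The second measures whether any one of their estimates could serve the whole network.

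Each regret is fairly well understood in isolation. Agents that run online gradient descent [2] without communicating achieve $\mathcal R_{\rm N}\leqslant nLD\sqrt T$, which is the minimax value [3]; see also [4]. Their global regret, however, can be linear in $T$. For the global regret, gossip versions of gradient descent [5] and dual averaging [6] give $O(n^{5/4}\gamma^{-1/2}\sqrt T)$, where $\gamma$ is the spectral gap. The online decentralized ADMM of [1], called oDM, gives $O(n\sqrt{m\sigma T})$ on a network with $m$ arcs and diameter $\sigma$. Wan et al. [7] obtain $O(n\gamma^{-1/4}\sqrt{T\log n})$, with a nearly matching lower bound on a particular topology, and [8] extends this to compressed messages. A price of order $\sqrt\sigma$ is natural, because distance acts as feedback delay [9,10].

These global guarantees are obtained by slowing every agent down. For example, the algorithm of [7] freezes its estimates over long blocks, so its worst-case nominal regret has the same order as its global bound. On a sparse network, the agents can then pay polynomially more than if they had never cooperated. Conversely, tuning oDM for $\mathcal R_{\rm N}=O(n\sqrt T)$ weakens its global bound to $O(nm\sigma\sqrt T)$. The experiments in [1] also led its authors to suspect that close agreement can harm learning. This paper asks whether the conflict between the two regrets is intrinsic, and how large it is.

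We show that it is intrinsic but only logarithmic. On every connected network, for long horizons and unrestricted dimension, the best global regret compatible with $\mathcal R_{\rm N}\leqslant\alpha nLD\sqrt T$, $\alpha\geqslant2$, is

$$\Theta\Big(nLD\sqrt{\sigma T\log(2+\sqrt\sigma/\alpha)}\Big)\tag{1.3}$$

(Corollary 4.7). Retuning a linear method cannot achieve this. For long horizons, any such method with nominal regret at most $LDT/2$ has worst-case regrets whose product is $\Omega(n^2L^2D^2\sigma T)$ (Theorem 4.8).

Formula (1.3) is a special case of a description of all $n+1$ regrets. Let $d(i,j)$ be the graph distance and put

$$\Psi_j=\sum_{i=1}^n\sqrt{1+d(i,j)}.$$

In the same regime, and up to absolute constants, one can guarantee $\mathcal R_{\rm N}\leqslant b_0LD\sqrt T$ and $\mathcal R_{\rm G}^j\leqslant b_jLD\sqrt T$ for all $j$ if and only if

$$b_0\gtrsim n,\qquad b_j\gtrsim\Psi_j\sqrt{\log\Big(2+\frac{\Psi_j}{\min\{b_0,b_1,\dots,b_n\}}\Big)}\quad(j=1,\dots,n)\tag{1.4}$$

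(Theorem 4.6). The strictest guarantee given anywhere in the network therefore sets a logarithmic surcharge for every agent. We know of no earlier characterization of the joint behavior of (1.1) and (1.2).

Our algorithm starts from one step in the analysis of [1], which builds on [11]. There, the nominal regret bound contains a negative multiple of the accumulated constraint violation, and Young's inequality spends this term on the disagreement between agents. We instead use such terms to pay for increases of the penalty parameters. The penalties start small and grow multiplicatively with the squared residuals, at no cost to the nominal regret bound.

Several ingredients have precedents. A quadratic coupling to a central variable appears in elastic averaging [12], averaging of delayed iterates in [13], and relaying of sums along a tree in [14]. Raising a penalty when the residual is large is familiar from residual balancing in ADMM [15]. Reinvesting gains is the principle behind parameter-free online learning [16,17], and related trade-offs between regrets to different experts appear in [18,19]. Our lower bound uses overlapping windows of random signs, in the spirit of the correlated losses of [20].

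## 2 Problem Statement

The network is a connected undirected graph on $n\geqslant2$ agents. At time $t+1$, agent $i$ observes $f_t^i$, reads the messages that its neighbors sent at time $t$, computes $x_{t+1}^i$, and sends new messages. Consequently,

$$x_t^j\ \text{depends only on the costs } f_s^i \text{ with } s\leqslant t-1-d(i,j).\tag{2.1}$$

We call an algorithm *admissible* if it obeys (2.1). It may use shared randomness that is independent of the costs, provided that its estimates are integrable. Its messages and computations are unrestricted, and its estimates need not be bounded.

**Assumption 2.1** Every $f_t^i:\mathbb R^p\to\mathbb R$ is convex and $L$-Lipschitz in the Euclidean norm. The comparator $x^*$ is the best point of $X=\{x:\|x\|\leqslant D\}$.

After rescaling, we take **$L=D=1$** from now on. In general, all regrets are multiplied by $LD$.

A vector $(b_0,b_1,\dots,b_n)$ is *attainable at horizon $T$* if, in every dimension, some admissible algorithm satisfies

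$$\mathbb E\,\mathcal R_{\rm N}\leqslant b_0\sqrt T,\qquad \mathbb E\,\mathcal R_{\rm G}^j\leqslant b_j\sqrt T\quad(j=1,\dots,n)$$

for every fixed sequence of costs obeying Assumption 2.1.

The triangle inequality and subadditivity of the square root give, for any two agents $j,j'$,

$$n\sqrt{1+d(j,j')}\leqslant\Psi_j+\Psi_{j'}.\tag{2.2}$$

Together with the definition of $\Psi_j$, this yields

$$n\leqslant\Psi_j\leqslant n\sqrt{1+\sigma},\qquad \max_j\Psi_j\geqslant\tfrac12n\sqrt{1+\sigma}.\tag{2.3}$$

Logarithms are natural unless a base is shown. We write $\log_+y=\max\{\log y,0\}$ and

$$\varphi(\Psi,b)=\Psi\sqrt{\log(2+\Psi/b)}.$$

## 3 Algorithm Development

We now construct an online method with self-financed penalties, abbreviated oSP. Its parameter $a>0$ is the amount by which $\mathcal R_{\rm N}/\sqrt T$ may exceed $n$.

Choose as *hub* an agent $c$ that minimizes $\Psi_c$, and fix a shortest-path tree rooted at $c$. Let $h_i=d(i,c)$ and $\tau_i=1+h_i$, so that $\Psi_c=\sum_i\sqrt{\tau_i}$. Let $\mathcal L$ be the set of powers of two $\ell=1,2,4,\dots$ with $\ell\leqslant\max_i\tau_i$, and let $n_\ell$ be the number of agents with $\tau_i\geqslant\ell$. These quantities are computed once, before learning begins.

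The hub maintains a reference point $z_t$. Agent $i$ has a penalty $\rho_t^i$ and solves

$$x_{t+1}^i=\operatorname*{argmin}_{x\in X}\ \hat f_t^i(x)+\frac{\eta_t^i}2\|x-x_t^i\|^2+\frac{\rho_t^i}2\|x-z_{t+1-\tau_i}\|^2,\qquad \eta_t^i=\sqrt T+\tau_i\rho_t^i.\tag{3.1}$$

Here $\hat f_t^i$ is either $f_t^i$ or its linearization at $x_t^i$. The analysis covers both choices, and the second needs only one subgradient and one projection. The subproblem resembles that of oDM but contains no multiplier.

The hub averages the estimates that have reached it with its own past values, using one penalty $\kappa_t^\ell$ for each lag $\ell\in\mathcal L$:

$$z_{t+1}=\frac{\sum_i\rho_{t-h_i}^i\,x_{t+1-h_i}^i+\sum_{\ell\in\mathcal L}\kappa_t^\ell\,z_{t+1-\ell}}{\sum_i\rho_{t-h_i}^i+\sum_{\ell\in\mathcal L}\kappa_t^\ell}.\tag{3.2}$$

The lagged terms restrain the motion of $z$ on every time scale on which some agent sees a stale copy of it.

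Define the residuals $r_t^i=x_{t+1}^i-z_{t+1-\tau_i}$ and $q_t^\ell=z_{t+1}-z_{t+1-\ell}$. All penalties follow the same rule:

$$\rho_{t+1}^i=\rho_t^i\Big(1+\frac{\|r_t^i\|^2}{12\tau_i}\Big),\qquad \kappa_{t+1}^\ell=\kappa_t^\ell\Big(1+\frac{\|q_t^\ell\|^2}{12\ell}\Big).\tag{3.3}$$

We set $x_t^i=z_t=0$ for $t\leqslant1$ and $\rho_t^i=\kappa_t^\ell=0$ for $t\leqslant0$. The initial penalties are

$$\rho_1^i=\frac{a\sqrt T}{12\Psi_c\sqrt{\tau_i}},\qquad \kappa_1^\ell=\frac{a\sqrt T\,\pi_\ell}{4\ell},\qquad \pi_\ell=\frac{n_\ell\sqrt\ell}{8\Psi_c}+\frac1{16}\min\Big\{\frac{n\sqrt\ell}a,\frac a{n\sqrt\ell}\Big\}.\tag{3.4}$$

Since $\sum_{k\geqslant0}2^{-k/2}<4$, we have

$$\sum_{\ell\in\mathcal L,\ \ell\leqslant\tau}\sqrt\ell\leqslant4\sqrt\tau,\qquad \sum_{\ell\in\mathcal L}n_\ell\sqrt\ell\leqslant4\Psi_c,\qquad \sum_{\ell\in\mathcal L}\pi_\ell\leqslant1.\tag{3.5}$$

All iterates lie in $X$, so all residuals have norm at most $2$.

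**Algorithm 1** oSP at agent $i$

Require: $x_1^i=0$, the penalties (3.4), and the message $s_1^i=0\in\mathbb R\times\mathbb R^p$.

Step 1. **for** $t=1,\dots,T$ **do**

Step 2. Observe $f_t^i$ and compute $x_{t+1}^i$ from (3.1).

Step 3. Form $s_{t+1}^i=\rho_t^i\,(1,x_{t+1}^i)+\sum_{v\text{ child of }i}s_t^v$.

Step 4. If $i=c$, compute $z_{t+1}$ from (3.2) using $s_{t+1}^c$, and update each $\kappa^\ell$ by (3.3).

Step 5. Update $\rho^i$ by (3.3).

Step 6. Send $s_{t+1}^i$ to the parent, if any, and the newest known value of $z$ to the children.

Step 7. **end for**

**Proposition 3.1** *Algorithm 1 is admissible and generates (3.1)–(3.3). In each round, every arc of the tree carries one vector of $\mathbb R^p$ and at most one scalar.*

*Proof* See Appendix 1.

## 4 Regret Bounds

Section 4.1 shows that the growth of the penalties is free and that it limits the disagreement. Section 4.2 gives the upper bound, the matching lower bound, and the resulting characterization. Section 4.3 treats linear methods. Assumption 2.1 is in force throughout.

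### 4.1 Supporting Lemmas

For $\ell\in\mathcal L$ and integers $k\geqslant0$, define

$$V_\ell=\sum_{t=1}^T\kappa_t^\ell\|q_t^\ell\|^2,\qquad M_k=\sum_{t=1}^T\|z_{t+1}-z_{t+1-k}\|.$$

The first lemma says that the nominal regret is charged only for the initial penalties.

**Lemma 4.1** *The iterates of oSP satisfy*

$$\mathcal R_{\rm N}\leqslant(n+a)\sqrt T-\frac13\sum_{\ell\in\mathcal L}V_\ell.\tag{4.1}$$

*Proof* See Appendix 2.

The next lemma bounds the motion of the reference point. It holds for all weights $W$ at once, which allows one run of the algorithm to serve agents at very different distances.

**Lemma 4.2** *For every $\ell\in\mathcal L$ and every $W>0$,*

$$WM_\ell\leqslant\frac16V_\ell+W\sqrt{\ell T}\left(2+4\sqrt{\log_+\frac{8W\sqrt\ell}{a\pi_\ell}}\right).\tag{4.2}$$

*Proof* See Appendix 3.

It remains to bound each agent's accumulated distance $\Delta_i=\sum_{t=1}^T\|x_t^i-z_t\|$ from the reference point.

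**Lemma 4.3** *For every agent $i$,*

$$\Delta_i\leqslant\sqrt{\tau_iT}\left(5+4\sqrt{\log_+\frac{24\Psi_c}a}\right)+13\sum_{\ell\in\mathcal L,\ \ell\leqslant\tau_i}M_\ell.\tag{4.3}$$

*Proof* See Appendix 4.

### 4.2 Joint Bounds of the Nominal and Global Regrets

We first state the guarantee of oSP. The numerical constants in this section have not been optimized.

**Theorem 4.4** *On every connected network, for all $T\geqslant1$, $p\geqslant1$ and $a>0$, and for every sequence of costs, oSP satisfies*

$$\mathcal R_{\rm N}\leqslant(n+a)\sqrt T,\qquad \mathcal R_{\rm G}^j\leqslant\big(n+a+2600\,\varphi(\Psi_j,a)\big)\sqrt T\quad(j=1,\dots,n).\tag{4.4}$$

*Proof* See Appendix 5.

Because oSP is deterministic, the costs may be chosen adaptively. For $0<\varepsilon\leqslant1$, the choice $a=\varepsilon n$ keeps the nominal regret within a factor $1+\varepsilon$ of its minimax value and gives $\mathcal R_{\rm G}=O\big(n\sqrt{\sigma T\log(2+\sqrt\sigma/\varepsilon)}\big)$.

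The next theorem shows that a logarithmic factor is unavoidable. Put

$$T_0=n^2(1+\sigma)\log_2n.$$

**Theorem 4.5** *On any connected network, let $(b_0,\dots,b_n)$ be attainable at a horizon $T\geqslant T_0$. Then:*

1. *$b_0\geqslant n$.*
2. *$b_j\geqslant\varphi(\Psi_j,b_0)/700$ for every agent $j$.*
3. *If $b_0\leqslant\sqrt T/64$, then $b_j\geqslant\varphi(\Psi_j,b_i)/700$ for all agents $i$ and $j$.*

*These conclusions already follow from the guarantees in dimension $p=3T$.*

*Proof* See Appendix 6.

The two theorems together describe the attainable vectors.

**Theorem 4.6** *Consider any connected network and positive numbers $b_0,\dots,b_n$, and let $b_*=\min\{b_0,\dots,b_n\}$.*

1. *If $b_0\geqslant4n$ and $b_j\geqslant7400\,\varphi(\Psi_j,b_*)$ for all agents $j$, then oSP attains $(b_0,\dots,b_n)$ at every horizon.*
2. *If $(b_0,\dots,b_n)$ is attainable at some horizon $T\geqslant\max\{T_0,(64b_0)^2\}$, then $b_0\geqslant n$ and $b_j\geqslant\varphi(\Psi_j,b_*)/700$ for all agents $j$.*

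**Corollary 4.7** *Consider any connected network, $T\geqslant T_0$, $p\geqslant3T$ and $\alpha\geqslant2$. Among admissible algorithms that guarantee $\mathbb E\,\mathcal R_{\rm N}\leqslant\alpha n\sqrt T$, the optimal worst-case value of $\mathbb E\,\mathcal R_{\rm G}$ is within absolute constant factors of*

$$n\sqrt{\sigma T\log(2+\sqrt\sigma/\alpha)}.$$

*Proof* See Appendix 7 for both statements.

*Remark* Reference [1] assumes that an unconstrained minimizer of the total cost lies in $X$. Theorem 4.4 covers that case directly. Theorem 4.5 carries over with different constants, by replacing each cost $f$ with $\frac12(f+\operatorname{dist}(\cdot,X))$. The new total cost has a minimizer in $X$, and each new regret is at least half of the old one.

### 4.3 A Lower Bound for Linear Methods

Call an algorithm *linear* if, on scalar costs $f_t^i(x)=g_t^ix$, it produces

$$x_t^j=-\sum_{i=1}^n\ \sum_{1\leqslant s\leqslant t-1-d(i,j)}k_{t,s}^{ji}\,g_s^i,\tag{4.5}$$

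where the coefficients may depend on the network and on $T$ but not on the costs. The method oDM is linear for all predetermined parameter sequences. So are the Euclidean versions of the methods in [5–7] when they start at zero and run without projection.

**Theorem 4.8** *On any connected network, let a linear algorithm guarantee $\mathcal R_{\rm N}\leqslant A$ and $\mathcal R_{\rm G}\leqslant B$ for all scalar costs with $|g_t^i|\leqslant1$. If $T\geqslant n^2\sigma$ and $0<A\leqslant T/2$, then*

$$AB\geqslant\frac{n^2\sigma T}{144}.\tag{4.6}$$

*Proof* See Appendix 8.

## 5 Special Topologies

The table lists the coefficient of $\sqrt T$ in the worst-case global regret, for large $T$ and unrestricted dimension. All columns of bounds except the last impose $\mathcal R_{\rm N}\leqslant2n\sqrt T$. For oDM we take $c_1=1/m$ in equations (4.5) and (12.13) of [1].

| Network | oDM bound [1] | Any linear method | Optimum, attained by oSP | Optimum with $\mathcal R_{\rm N}$ free |
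|---|---|---|---|---|
| Line | $O(n^3)$ | $\Omega(n^2)$ | $\Theta(n^{3/2}\sqrt{\log n})$ | $\Theta(n^{3/2})$ |
| Square grid | $O(n^{5/2})$ | $\Omega(n^{3/2})$ | $\Theta(n^{5/4}\sqrt{\log n})$ | $\Theta(n^{5/4})$ |
| Star | $O(n^2)$ | $\Omega(n)$ | $\Theta(n)$ | $\Theta(n)$ |

Theorem 4.5 also reveals a conflict among the agents themselves. Attach a path of $\lfloor n^{2/3}\rfloor$ agents to a clique formed by the others. Then $\Psi_i=\Theta(n)$ for a clique agent $i$, and $\Psi_j=\Theta(n^{4/3})$ for the tip $j$ of the path.

Taking $a=\Psi_i$ gives agent $i$ its optimal regret $O(n\sqrt T)$, and taking $a=\Psi_j$ gives agent $j$ its optimal regret $O(n^{4/3}\sqrt T)$. However, for $T\geqslant T_0$ and $p\geqslant3T$, an algorithm that guarantees even $\mathcal R_{\rm N}\leqslant T/64$ cannot do both. If it is optimal for $i$, its worst-case regret at $j$ is $\Omega(n^{4/3}\sqrt{T\log n})$.

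## 6 Conclusion

For convex Lipschitz costs, long horizons and unrestricted dimension, the conditions (1.4) determine, up to absolute constants, which nominal and individual regret guarantees can coexist on any connected network. Cooperation can keep the nominal regret bound arbitrarily close to that of isolated agents. Keeping it at the optimal order costs a factor of order $\sqrt{\log(1+\sigma)}$ in global regret, whereas linear methods lose at least order $\sqrt\sigma$.

The logarithmic lower bound uses nonsmooth costs in high dimension. We have not determined the trade-off for smooth costs, in fixed dimension, or for horizons below $T_0$. The algorithm also relies on a precomputed tree, and we do not know whether a gossip scheme can attain the same guarantees.

## Appendix 1: Proof of Proposition 3.1

Put $s_t^i=0$ for $t\leqslant1$. Unrolling Step 3 down the tree gives

$$s_{t+1}^c=\sum_i\rho_{t-h_i}^i\,(1,x_{t+1-h_i}^i).$$

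These are the two sums over agents in (3.2). The remaining terms are stored at the hub.

The point $z_t$ is computed at time $t$ and advances one hop per round. Hence $z_{t+1-\tau_i}=z_{t-h_i}$ is available to agent $i$ when it computes $x_{t+1}^i$. The message sizes follow from Step 6. ∎

## Appendix 2: Proof of Lemma 4.1

We begin with a summation inequality. Let $w_t$ be nondecreasing with $w_t=0$ for $t\leqslant0$, let $0\leqslant Q_t\leqslant2$, and let $k,k'\geqslant0$ be integers. Dropping nonnegative terms and shifting the index gives $\sum_{t=1}^Tw_{t-k'}Q_t\geqslant\sum_{t=1}^Tw_{t-k-k'}Q_{t-k}$. Therefore

$$\sum_{t=1}^T(w_tQ_{t-k}-w_{t-k'}Q_t)\leqslant2\sum_{t=1}^T(w_t-w_{t-k-k'})\leqslant2(k+k')w_T.\tag{A.1}$$

Let $P(x)=\frac12\|x-x^*\|^2$. Then $0\leqslant P\leqslant2$ on $X$ and $P(0)\leqslant\frac12$.

The objective in (3.1) is $(\eta_t^i+\rho_t^i)$-strongly convex, so its value at $x^*$ exceeds its minimum by at least $(\eta_t^i+\rho_t^i)P(x_{t+1}^i)$. Moreover, $\hat f_t^i(x^*)\leqslant f_t^i(x^*)$, and the Lipschitz property gives

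$$f_t^i(x_t^i)=\hat f_t^i(x_t^i)\leqslant\hat f_t^i(x_{t+1}^i)+\frac{\eta_t^i}2\|x_{t+1}^i-x_t^i\|^2+\frac1{2\eta_t^i}.$$

Combining these facts with $\eta_t^i\geqslant\sqrt T$ yields

$$\begin{aligned}f_t^i(x_t^i)-f_t^i(x^*)\leqslant{}&\frac1{2\sqrt T}+\eta_t^i\big(P(x_t^i)-P(x_{t+1}^i)\big)\\&+\rho_t^i\big(P(z_{t+1-\tau_i})-P(x_{t+1}^i)\big)-\frac{\rho_t^i}2\|r_t^i\|^2.\end{aligned}\tag{A.2}$$

If $z$ is the mean of points $y_k$ with weights $\omega_k$, then $\sum_k\omega_k(P(y_k)-P(z))=\frac12\sum_k\omega_k\|y_k-z\|^2$. Applied to (3.2), this implies

$$\begin{aligned}0\leqslant{}&\sum_i\rho_{t-h_i}^i\big(P(x_{t+1-h_i}^i)-P(z_{t+1})\big)\\&+\sum_\ell\kappa_t^\ell\Big(P(z_{t+1-\ell})-P(z_{t+1})-\frac12\|q_t^\ell\|^2\Big).\end{aligned}\tag{A.3}$$

Sum (A.2) over $i$, add (A.3), and sum over $t=1,\dots,T$. For one agent, whose index we omit, the terms other than the squared residuals form four groups:

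$$\begin{aligned}
&\sum_t\Big[\frac1{2\sqrt T}+\sqrt T\big(P(x_t)-P(x_{t+1})\big)\Big]\leqslant\sqrt T,\\
&\sum_t\tau\rho_t\big(P(x_t)-P(x_{t+1})\big)\leqslant2\tau\rho_T,\\
&\sum_t\big[\rho_tP(z_{t+1-\tau})-\rho_{t-h}P(z_{t+1})\big]\leqslant4\tau\rho_T,\\
&\sum_t\big[\rho_{t-h}P(x_{t+1-h})-\rho_tP(x_{t+1})\big]\leqslant0.
\end{aligned}$$

The first and fourth sums telescope. The second and third bounds are (A.1) with $(k,k')=(1,0)$ and $(k,k')=(\tau,h)$.

By (3.3), $\frac12\sum_t\rho_t\|r_t\|^2=6\tau(\rho_{T+1}-\rho_1)$. Hence agent $i$ contributes at most $\sqrt T+6\tau_i\rho_1^i$ in total.

For a lag $\ell$, inequality (A.1) with $(k,k')=(\ell,0)$ bounds the contribution by $2\ell\kappa_T^\ell-\frac12V_\ell$. By (3.3), $\frac16V_\ell=2\ell(\kappa_{T+1}^\ell-\kappa_1^\ell)$, so this is at most $2\ell\kappa_1^\ell-\frac13V_\ell$.

Finally, (3.4) and (3.5) give $6\sum_i\tau_i\rho_1^i=\frac12a\sqrt T$ and $2\sum_\ell\ell\kappa_1^\ell\leqslant\frac12a\sqrt T$. This proves (4.1). ∎

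## Appendix 3: Proof of Lemma 4.2

Consider any sequence with $w_1>0$ and $w_{t+1}=w_t\big(1+e_t^2/(12k)\big)$, where $0\leqslant e_t\leqslant2$ and $k\geqslant1$. We claim that, for every threshold $\bar w>0$,

$$\sum_{1\leqslant t\leqslant T:\ w_t<\bar w}e_t\leqslant4\sqrt{kT\log_+(2\bar w/w_1)}.\tag{A.4}$$

The indices in the sum form an initial segment $1,\dots,t_1$, which we may assume is nonempty. Each growth factor is at most $4/3$, so $w_{t_1+1}\leqslant2\bar w$. Since $\log(1+y)\geqslant\frac34y$ on $[0,\frac13]$,

$$\sum_{t=1}^{t_1}\frac{e_t^2}{16k}\leqslant\log\frac{w_{t_1+1}}{w_1}\leqslant\log\frac{2\bar w}{w_1}.$$

The Cauchy–Schwarz inequality now gives (A.4).

Apply (A.4) with $w_t=\kappa_t^\ell$, $e_t=\|q_t^\ell\|$, $k=\ell$ and $\bar w=W\sqrt{T/\ell}$. Then $2\bar w/w_1=8W\sqrt\ell/(a\pi_\ell)$, which accounts for the logarithmic term in (4.2).

In each remaining round, $\kappa_t^\ell\geqslant\bar w$, and Young's inequality gives

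$$W\|q_t^\ell\|\leqslant\frac16\kappa_t^\ell\|q_t^\ell\|^2+\frac{3W^2}{2\bar w}.$$

These rounds contribute at most $\frac16V_\ell+\frac32W\sqrt{\ell T}$. ∎

## Appendix 4: Proof of Lemma 4.3

We omit the index $i$ and write $M^*=\sum_{\ell\in\mathcal L,\,\ell\leqslant\tau}M_\ell$. Since $z_t=0$ for $t\leqslant1$, shifting the sum that defines $M_k$ backward in time cannot increase it. The triangle inequality then gives $M_{k+k'}\leqslant M_k+M_{k'}$. Using binary expansions,

$$M_k\leqslant M^*\quad(k\leqslant\tau),\qquad M_k\leqslant(1+k/\tau)M^*\quad(k\geqslant0).\tag{A.5}$$

Because $x_1=z_1$,

$$\Delta\leqslant\sum_{t=1}^T\|r_t\|+M_\tau\leqslant\sum_{t=1}^T\|r_t\|+M^*.\tag{A.6}$$

Let $\bar\rho=\sqrt{T/\tau}$, so that $2\bar\rho/\rho_1=24\Psi_c/a$. By (A.4), the rounds with $\rho_t<\bar\rho$ contribute at most $4\sqrt{\tau T\log_+(24\Psi_c/a)}$ to $\sum_t\|r_t\|$.

The remaining rounds, if any, are $t_0,\dots,T$. For these, put $y_t=z_{t+1-\tau}$ and $\theta_t=\rho_t/(\eta_t+\rho_t)$. Since $\sqrt T\leqslant\sqrt\tau\rho_t$,

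$$\frac1{3\tau}\leqslant\theta_t\leqslant\frac1\tau.$$

Up to a constant, the objective in (3.1) is $\hat f_t(x)+\frac12(\eta_t+\rho_t)\|x-\bar x_t\|^2$, where $\bar x_t=(1-\theta_t)x_t+\theta_ty_t\in X$. Strong convexity and the Lipschitz property give

$$(\eta_t+\rho_t)\|x_{t+1}-\bar x_t\|^2\leqslant\hat f_t(\bar x_t)-\hat f_t(x_{t+1})\leqslant\|x_{t+1}-\bar x_t\|.$$

Thus $\|x_{t+1}-\bar x_t\|\leqslant\theta_t/\bar\rho$. For $t_0\leqslant s\leqslant t$, it follows that

$$\|x_{s+1}-y_t\|\leqslant(1-\theta_s)\|x_s-y_t\|+\theta_s\big(\|y_s-y_t\|+1/\bar\rho\big).$$

Let $\nu=1-1/(3\tau)$ and unroll this recursion in $s$. The resulting weights $\theta_{t-k}\prod_{s=t-k+1}^t(1-\theta_s)$ sum to at most one, and the weight with index $k$ is at most $\nu^k/\tau$. Therefore

$$\|r_t\|\leqslant2\nu^{t-t_0+1}+\frac1{\bar\rho}+\frac1\tau\sum_{k=0}^{t-t_0}\nu^k\|y_{t-k}-y_t\|.$$

Sum over $t=t_0,\dots,T$. The first term gives at most $2\min\{3\tau,T\}\leqslant4\sqrt{\tau T}$, and the second at most $\sqrt{\tau T}$. By (A.5), the third gives at most

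$$\frac1\tau\sum_{k\geqslant0}\nu^k(1+k/\tau)M^*\leqslant12M^*.$$

Substituting in (A.6) proves (4.3). ∎

## Appendix 5: Proof of Theorem 4.4

The bound on $\mathcal R_{\rm N}$ follows from Lemma 4.1. Fix $j$ and let $\Lambda=\log(2+\Psi_j/a)$. The choice of the hub and (2.2) give

$$\Psi_c\leqslant\Psi_j,\qquad n\sqrt{\tau_j}\leqslant2\Psi_j.\tag{A.7}$$

By the Lipschitz property,

$$\mathcal R_{\rm G}^j\leqslant\mathcal R_{\rm N}+\sum_i\Delta_i+n\Delta_j.$$

When Lemma 4.3 is inserted, the terms involving $M_\ell$ are

$$\sum_{\ell\in\mathcal L}13n_\ell M_\ell+\sum_{\ell\in\mathcal L,\ \ell\leqslant\tau_j}13nM_\ell.$$

Apply Lemma 4.2 with $W=13n_\ell$ in the first sum and with $W=13n$ in the second. Each $V_\ell$ receives a total coefficient of at most $\frac13$, which the negative term in (4.1) cancels.

We next bound the logarithms. Put $y=\Psi_j/a$. By (3.4) and (A.7), their arguments are at most:

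- $24y$ in Lemma 4.3;
- $832y$ when $W=13n_\ell$;
- $1664\max\{1,4y^2\}$ when $W=13n$ and $\ell\leqslant\tau_j$.

By the binomial theorem, each of these is at most $(2+y)^{11}$, so each logarithm is at most $11\Lambda$. Since $\Lambda\geqslant\log2$,

$$5+4\sqrt{11\Lambda}\leqslant20\sqrt\Lambda,\qquad 2+4\sqrt{11\Lambda}\leqslant16\sqrt\Lambda.$$

Using (3.5) and then (A.7), we conclude that

$$\begin{aligned}\mathcal R_{\rm G}^j&\leqslant(n+a)\sqrt T+(20+13\cdot4\cdot16)\big(\Psi_c+n\sqrt{\tau_j}\big)\sqrt{T\Lambda}\\&\leqslant(n+a)\sqrt T+2556\,\Psi_j\sqrt{T\Lambda}.\qquad∎\end{aligned}$$

## Appendix 6: Proof of Theorem 4.5

All instances below are drawn at random before the first round. A guarantee for every fixed sequence also holds in expectation over this draw.

For part 1, give every agent the cost $\zeta_t\langle e_t,x\rangle$ in round $t$, where the $e_t$ are orthonormal and the $\zeta_t$ are independent uniform signs. Every estimate has expected cost zero, and the best point of $X$ has total cost $-n\sqrt T$. Hence $b_0\geqslant n$.

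For the other parts, we build phases with geometrically increasing rewards. A small regret bound forces agent $j$ to follow the reward in every phase. Doing so violates constraints that it has not yet heard about.

**The instance.** Fix agents $j$ and $i$, possibly equal, and write $\Psi=\Psi_j$. For each agent $v$, let $w_v=1+d(v,j)\leqslant n$. Let $S\geqslant1$ be an integer such that $N=\lfloor T/S\rfloor\geqslant\Psi^2$. Then $N\geqslant n$ and $SN\geqslant T/2$. There are $S$ phases of $N$ rounds each, and all later costs are zero.

Take orthonormal vectors $e_k$ and $e_{k,s}$ and independent uniform signs $\zeta_{k,s}$, for $1\leqslant k\leqslant S$ and $1\leqslant s\leqslant2N$. This requires at most $3T$ dimensions. Define

$$\beta=\frac1{\sqrt{2N}},\qquad\lambda=\frac{\beta\Psi}4\leqslant\frac14,\qquad\epsilon_k=2^{k-S-1}\lambda\leqslant\frac\lambda2.$$

In round $s$ of phase $k$, agent $v$ receives the hinge function

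$$H_{k,s}^v(x)=\frac14\left[\frac1{\sqrt{w_v}}\sum_{s'=s}^{s+w_v-1}\big\langle\beta e_k-\zeta_{k,s'}e_{k,s'},\,x\big\rangle\right]_+.$$

In addition, agent $j$ receives $-(\frac14+\epsilon_k)\langle e_k,x\rangle$ and agent $i$ receives $\frac14\langle e_k,x\rangle$. These linear terms add up to $-\epsilon_k\langle e_k,x\rangle$. Every local cost is convex, with Lipschitz constant at most $\frac{\sqrt2}4+\frac38<1$.

The hinge functions of all phases are nonnegative. They vanish at the origin and at each of the unit vectors

$$u_k=\frac1{\sqrt2}\Big(e_k+\beta\sum_{s=1}^{2N}\zeta_{k,s}e_{k,s}\Big).$$

The total cost of $u_k$ is $-\epsilon_kN/\sqrt2$ in phase $k$ and zero in every other phase.

**The price of following the rewards.** Let $x$ be the estimate of agent $j$ in round $s$ of phase $k$. By (2.1), it depends on the costs of agent $v$ only up to round $s-w_v$ of that phase. Those costs involve $\zeta_{k,s'}$ only for $s'<s$. Hence $x$ is independent of $(\zeta_{k,s'})_{s'\geqslant s}$, and Jensen's inequality gives

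$$\mathbb E\sum_vH_{k,s}^v(x)\geqslant\frac\beta4\sum_v\sqrt{w_v}\ \mathbb E[\langle e_k,x\rangle]_+=\lambda\,\mathbb E[\langle e_k,x\rangle]_+.$$

Define

$$Y=\sum_{k=1}^S\ \sum_{t\text{ in phase }k}\mathbb E[\langle e_k,x_t^j\rangle]_+.$$

Comparing with $u_S$ and using $\epsilon_k\leqslant\epsilon_S=\lambda/2$, we obtain

$$b_j\sqrt T\geqslant\frac\lambda2\Big(Y+\frac N{\sqrt2}\Big).\tag{A.8}$$

The choice $S=1$ is allowed because $T\geqslant T_0\geqslant\Psi^2$. It gives

$$b_j\geqslant\Psi_j/16\geqslant n/16\quad\text{for every agent }j.\tag{A.9}$$

**The number of phases.** For part 2, set $i=j$ and $b=b_0$. For part 3, use the given agent $i$ and set $b=b_i$. If $\Psi/b<80$, then (A.9) already proves the claim. Otherwise let

$$S=\Big\lfloor\log_4\frac\Psi{20b}\Big\rfloor\geqslant1.$$

Since $b\geqslant n/16$ and $\Psi\leqslant n^{3/2}$, we have $S\leqslant\log_2n$. Thus $N\geqslant n^2(1+\sigma)\geqslant\Psi^2$, as required. Moreover,

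$$\log(2+\Psi/b)\leqslant\log(2+80\cdot4^S)\leqslant6S.\tag{A.10}$$

Using $N\geqslant T/(2S)$ and $\sqrt S\leqslant2^{S-1}$, we also have

$$\epsilon_kN\geqslant2^{-S}\lambda N\geqslant\frac{2^{-S}\Psi}8\sqrt{\frac TS}\geqslant\frac{4^{-S}\Psi\sqrt T}4\geqslant5b\sqrt T.\tag{A.11}$$

**Agent $i$ must follow the rewards.** Let $y_k=\sum_{t\text{ in phase }k}\mathbb E\langle e_k,x_t^i\rangle$. Replace all costs after phase $k$ by zero. This does not change the estimates in phases $1,\dots,k$.

On this truncated instance, compare with $u_k$ and discard the nonnegative hinge terms. Use the guarantee on $\mathcal R_{\rm N}$ in part 2, where $i=j$, and the guarantee on $\mathcal R_{\rm G}^i$ in part 3. In both cases,

$$b\sqrt T\geqslant\frac{\epsilon_kN}{\sqrt2}-\sum_{k'\leqslant k}\epsilon_{k'}y_{k'}.$$

By (A.11), the numbers $Z_k=\sum_{k'\leqslant k}2^{k'-k}y_{k'}$ satisfy $Z_k\geqslant N/\sqrt2-N/5\geqslant N/2$. Since $y_k=Z_k-\frac12Z_{k-1}$ with $Z_0=0$,

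$$\sum_{k=1}^Sy_k\geqslant\frac12\sum_{k=1}^SZ_k\geqslant\frac{SN}4\geqslant\frac T8.$$

**Agent $j$ must follow them too.** If $i=j$, then $Y\geqslant T/8$. If $i\neq j$, we are in part 3. The nominal guarantee on the full instance, with the origin as comparator, gives

$$\frac T{64}\geqslant b_0\sqrt T\geqslant\frac14\sum_ky_k-\frac38Y\geqslant\frac T{32}-\frac38Y.$$

In either case, $Y\geqslant T/24$. Combining (A.8), $N\leqslant T/S$ and (A.10) yields

$$b_j\geqslant\frac{\lambda\sqrt T}{48}\geqslant\frac{\Psi\sqrt S}{192\sqrt2}\geqslant\frac{\varphi(\Psi,b)}{192\sqrt{12}}\geqslant\frac{\varphi(\Psi,b)}{700}.\qquad∎$$

## Appendix 7: Proof of Theorem 4.6 and Corollary 4.7

Part 2 of Theorem 4.6 follows directly from Theorem 4.5.

Under the hypotheses of part 1, $b_*\geqslant4n$. Take $a=b_*/4$, so that $n+a\leqslant b_*/2$. Since $2+4y\leqslant(2+y)^2$, we have $\varphi(\Psi_j,a)\leqslant\sqrt2\,\varphi(\Psi_j,b_*)$. Theorem 4.4 then gives $\mathcal R_{\rm N}\leqslant b_0\sqrt T$ and

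$$\mathcal R_{\rm G}^j/\sqrt T\leqslant b_*/2+2600\sqrt2\,\varphi(\Psi_j,b_*)\leqslant b_j.$$

For the upper bound in Corollary 4.7, take $a=n\min\{\alpha-1,\sqrt\sigma\}$. Then $n+a\leqslant\min\{\alpha n,2n\sqrt\sigma\}$. By (2.3), $\Psi_j\leqslant n\sqrt{2\sigma}$ and $\Psi_j/a\leqslant\max\{2\sqrt{2\sigma}/\alpha,\sqrt2\}$. Substitution in (4.4) gives the stated order.

For the lower bound, apply part 2 of Theorem 4.5 with $b_0=\alpha n$ to an agent $j$ with $\Psi_j\geqslant\frac12n\sqrt\sigma$, and use $\mathbb E\,\mathcal R_{\rm G}\geqslant\mathbb E\,\mathcal R_{\rm G}^j$. ∎

## Appendix 8: Proof of Theorem 4.8

Take two agents at distance $\sigma$. Every agent is at distance at least $\sigma/2$ from one of them. Hence for one of them, say $j$, the set $F=\{v:d(v,j)\geqslant\sigma/2\}$ has at least $n/2$ members. Let $K_v=\sum_{t,s}k_{t,s}^{jv}$, summed over the indices that occur in (4.5) with $t\leqslant T$.

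First give agent $j$ the constant gradient $\epsilon=2A/T\leqslant1$, and give all other agents zero. The nominal regret is $\epsilon T-\epsilon^2K_j\leqslant A$, so $K_j\geqslant T^2/(4A)$.

Next fix $v\in F$. Give $v$ the constant gradient $1$, give $j$ the constant gradient $-\frac12$, and give all other agents zero. Comparison with the origin yields $B\geqslant-\frac12(K_v-\frac12K_j)$. Therefore

$$K_v\geqslant\frac{T^2}{8A}-2B\qquad(v\in F).\tag{A.12}$$

Finally, divide the rounds into consecutive blocks of length $\lceil\sigma/2\rceil$, the last possibly shorter. Add an empty block if necessary to make the number $J$ of blocks even. Then $J-1\leqslant2T/\sigma+1\leqslant4T/\sigma$. Assign the sign $+1$ to a uniformly random half of the blocks and $-1$ to the others. The signs of two different blocks have correlation $-1/(J-1)$.

Give each agent in $F$ the current block's sign as its gradient, and give all other agents zero. For $v\in F$, the coefficient $k_{t,s}^{jv}$ occurs only when $s$ and $t$ lie in different blocks. Hence

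$$B\geqslant\mathbb E\,\mathcal R_{\rm G}^j\geqslant\frac{|F|}{J-1}\sum_{v\in F}K_v.$$

Together with (A.12), this gives

$$B\geqslant\frac{n^2\sigma}{16T}\Big(\frac{T^2}{8A}-2B\Big),$$

where the case of a negative bracket is trivial because $B\geqslant0$. Since $T\geqslant n^2\sigma$, we obtain $\frac98B\geqslant n^2\sigma T/(128A)$, which is (4.6). ∎

## References

[1] Xu, H.-F., Ling, Q., Ribeiro, A.: Online learning over a decentralized network through ADMM. J. Oper. Res. Soc. China **3**, 537–562 (2015)

[2] Zinkevich, M.: Online convex programming and generalized infinitesimal gradient ascent. In: Proceedings of ICML (2003)

[3] Abernethy, J., Bartlett, P., Rakhlin, A., Tewari, A.: Optimal strategies and minimax lower bounds for online convex games. In: Proceedings of COLT (2008)

[4] Zhao, Y., Yu, C., Zhao, P., Tang, H., Qiu, S., Liu, J.: Decentralized online learning: take benefits from others' data without sharing your own to track global trend. arXiv:1901.10593 (2019)

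[5] Yan, F., Sundaram, S., Vishwanathan, S., Qi, Y.: Distributed autonomous online learning: regrets and intrinsic privacy-preserving properties. IEEE Trans. Knowl. Data Eng. **25**, 2483–2493 (2013)

[6] Hosseini, S., Chapman, A., Mesbahi, M.: Online distributed optimization via dual averaging. In: Proceedings of IEEE CDC (2013)

[7] Wan, Y., Wei, T., Xue, B., Song, M., Zhang, L.: Optimal and efficient algorithms for decentralized online convex optimization. arXiv:2402.09173 (2024)

[8] Yang, S., Yang, W., Jiang, W., Wan, Y., Zhang, L.: Optimal regret for communication-efficient decentralized online learning. arXiv:2610.38334 (2026)

[9] Weinberger, M., Ordentlich, E.: On delayed prediction of individual sequences. IEEE Trans. Inf. Theory **48**, 1959–1976 (2002)

[10] Hsieh, Y.-G., Iutzeler, F., Malick, J., Mertikopoulos, P.: Multi-agent online optimization with delays: asynchronicity, adaptivity, and optimism. J. Mach. Learn. Res. **23** (2022)

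[11] Wang, H., Banerjee, A.: Online alternating direction method. In: Proceedings of ICML (2012)

[12] Zhang, S., Choromanska, A., LeCun, Y.: Deep learning with elastic averaging SGD. In: Proceedings of NeurIPS (2015)

[13] Mishchenko, K., Iutzeler, F., Malick, J., Amini, M.-R.: A delay-tolerant proximal-gradient algorithm for distributed learning. In: Proceedings of ICML (2018)

[14] Vogels, T., He, L., Koloskova, A., et al.: RelaySum for decentralized deep learning on heterogeneous data. In: Proceedings of NeurIPS (2021)

[15] He, B., Yang, H., Wang, S.: Alternating direction method with self-adaptive penalty parameters for monotone variational inequalities. J. Optim. Theory Appl. **106**, 337–356 (2000)

[16] Streeter, M., McMahan, H.B.: No-regret algorithms for unconstrained online convex optimization. In: Proceedings of NeurIPS (2012)

[17] Orabona, F., Pál, D.: Coin betting and parameter-free online learning. In: Proceedings of NeurIPS (2016)

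[18] Even-Dar, E., Kearns, M., Mansour, Y., Wortman, J.: Regret to the best vs. regret to the average. Mach. Learn. **72**, 21–37 (2008)

[19] Koolen, W.: The Pareto regret frontier. In: Proceedings of NeurIPS (2013)

[20] Gatmiry, K., Schneider, J.: Adversarial online learning with temporal feedback graphs. arXiv:2407.00571 (2024)
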